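# Complexity of Learning: The Case of a Few Missing Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oláh and Szepesvári showed that tasks without don't care symbols can be loaded in polynomial time into fully connected layered networks whose neurons compute arbitrary Boolean functions. We determine how much of the full connectivity this needs. For networks with at least one hidden layer and any fixed set of deleted connections, deciding performability is NP-complete if even one deleted connection starts at an input site, and polynomial otherwise. We also measure the difficulty in neurons. If $c$ connections are missing, every performable task can be loaded in polynomial time once $\lfloor c/2\rfloor+2$ fully connected neurons are added to each hidden layer. Unless P = NP, $(c-\log_2c)/2-4$ added neurons are not enough.**

## I. Introduction

Judd [1] proved that loading a task into a neural network is NP-complete, using sparsely connected architectures. The hardness result of Blum and Rivest [2] applies to a fully connected network, but relies on threshold node functions. Oláh and Szepesvári [3] found a tractable domain: with full connectivity between consecutive layers, arbitrary Boolean node functions and no don't care symbols, loading takes polynomial time. This leaves open where tractability ends between their networks and Judd's. We show that it ends at the first missing input connection, although it survives any fixed number of missing connections elsewhere. Our main result concerns a loader that may add neurons. Unless P = NP, $c$ missing connections cost a polynomial time loader $c/2$ extra neurons per hidden layer in the worst case, up to an additive $O(\log c)$.

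We know of no earlier treatment of this question. The closest work concerns covering the edges of a graph by small vertex sets, studied as channel allocation [4] and bicovering [5]. That problem arises here when all missing connections start at the same input. Its relation to bicliques, which we use in Section III, is known. The inapproximability results in [5], and those for bicliques in [6], rest on hypotheses stronger than P ≠ NP. We avoid such hypotheses by letting the missing connections start at different inputs. The proof uses a theorem of Chan [7], and borrows his idea of adding up independent constraints.

## II. Terminology

### A. Tasks

A *binary task* $T$ is a set of items $(x,\rho)\in\{0,1\}^s\times\{0,1\}^r$ in which no *stimulus* $x$ has two different *responses* $\rho$. All our tasks are binary. We write $K(T)$ for the number of different responses. Other objects used in stimuli or responses stand for distinct binary names of equal length.

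### B. Architectures

A fully connected layered (FCL) architecture of type $(n_0,\dots,n_p)$ has $n_l$ neurons in layer $l$, and all connections from each layer to the next. Layer $0$ holds the input sites and layer $p$ the outputs. We always assume $p\ge2$.

We study FCL architectures from which some connections are *missing*. An *input connection* is one that starts in layer $0$. A neuron *sees* the neurons from which it still receives a connection. It is *special* if it is an end of a missing connection, and *ordinary* otherwise.

#### B.1. Defects

A *defect* $P$ consists of a depth $p$ and a finite set of connections, each given by its layer and the indices of its ends. The family $\mathcal A_P$ is obtained by deleting these connections from every FCL architecture of depth $p$ that contains them.

#### B.2. Spare neurons

The architecture $A^{+\sigma}$ arises from $A$ by adding $\sigma$ *spare* neurons to each hidden layer. Spares are fully connected to both adjacent layers.

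### C. The computational problem

We use the basis LUF of [3] throughout: a neuron may compute any Boolean function of what it sees. Such a function is stored as a table of the arguments that occur on the stimuli. A task is *performable* by $A$ if some choice of node functions, called a *configuration*, maps every stimulus to its response. *Loading* means finding such a configuration. Time is measured against the length of the task and the number of neurons.

Performability is in NP: guess the value of every neuron on every stimulus, and check consistency. Stimuli with different responses must produce different states in every layer. Hence performability implies

$$K(T)\le 2^{n_l}\qquad(0<l<p).\tag{1}$$

For FCL architectures, (1) is also sufficient [3].

## III. Loading with a missing input connection

### A. Lists and loads

Suppose that the first hidden layer consists of $a$ *damaged* neurons and $b$ further neurons, and that the latter see every input that is not constant on the stimuli. Fix node functions for the damaged neurons. Each stimulus then produces a *word* in $\{0,1\}^a$. The *list* of a response is the set of words produced by its stimuli. The *load* of a word is the number of responses whose lists contain it.

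**Proposition III.1** *If $T$ is performable, the damaged neurons can be configured so that all loads are at most $2^b$. The converse holds if every later hidden layer has at least $a+b$ ordinary neurons and every special output neuron has a constant target.*

*Proof.* Responses that share a word must be told apart by the other $b$ neurons, which proves the first claim. For the converse, these $b$ neurons can determine both the word and the response of a stimulus. Let them output the rank of that response among the responses whose lists contain that word. The state of the first hidden layer now determines the response. Ordinary neurons copy this state forward, and the ordinary output neurons decode it. □

We associate a task $T_G$ with a graph $G$. Whenever $u=v$ or $uv$ is an edge, it contains the items

$$((0,u,v),\,u)\quad\text{and}\quad((1,u,v),\,v).$$

Suppose that the damaged neurons miss the leading bit and see the rest. These two stimuli then get the same word, and there is no other restriction on the words. So all loads can be made at most $B$ exactly when $G$ has a *$(2^a,B)$-cover*. This means a family of $2^a$ *blocks*, each of at most $B$ vertices, such that every vertex and every edge lies inside some block.

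### B. Results

**Theorem III.1** *Let $P$ be a fixed defect containing an input connection. Then performability of binary tasks by architectures in $\mathcal A_P$, using the basis* LUF*, is NP-complete. In particular, this holds when $P$ is a single input connection.*

*Proof.* The following problem is NP-complete [8]: given a bipartite graph $H$ and $1\le h\le|V(H)|$, are there disjoint sets $X,Y$ of $h$ vertices each with all $X$–$Y$ edges present?

Choose an input that is missed by $a\ge1$ neurons, and put $q=2^a$. Take the least $b$ such that $B=2^b\ge|V(H)|$ and a first hidden layer of $a+b$ neurons accommodates $P$. Add isolated vertices to $H$ until it has $B+h$ vertices; this does not change the answer. Let $G$ be the disjoint union of the complement of $H$ and $q-2$ cliques of size $B$.

Put the leading bit of $T_G$ on the chosen input. Put all its other stimulus and response bits on ordinary sites, and fill the unused sites with zeros. Give the first hidden layer $a+b$ neurons, and make the later ones wide enough for Proposition III.1. The task is then performable exactly when $G$ has a $(q,B)$-cover.

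Given $X$ and $Y$, the sets $V(H)\setminus X$ and $V(H)\setminus Y$, together with the added cliques, form such a cover.

Conversely, take a cover. A vertex that lies in only one block has all its neighbours in that block. So if an added clique lies inside no block, each of its vertices lies in at least two blocks. Since $G$ has $(q-1)B+h$ vertices, the block sizes would then sum to at least $qB+h$, which is impossible. Thus each added clique fills a block, and the two remaining blocks $W,W'$ cover the complement of $H$. The sets $V(H)\setminus W$ and $V(H)\setminus W'$ are disjoint and have at least $h$ vertices each. No edge of $G$ joins them, so they are completely joined in $H$. □

## IV. Loading with spare neurons

An algorithm *loads with $\sigma$ spares* if, given a task $T$ performable by $A$, it configures $A^{+\sigma}$ to perform $T$.

### A. An upper bound

Two neurons that miss one input each can do the work of one fully connected neuron, provided that the parity of the stimulus is also transmitted. This is a form of a familiar device in simultaneous-message protocols: answer for both values of an unseen bit.

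**Theorem IV.1** *Let $A$ have $c$ missing connections, and let the binary task $T$ satisfy (1). With the basis* LUF*, $T$ can be loaded into $A^{+\sigma}$ in polynomial time for $\sigma=\lfloor c/2\rfloor+2$. If only input connections are missing, $\sigma=\lceil c/2\rceil+1$ suffices.*

*Proof.* Give the responses distinct codes of $D=\lceil\log_2K(T)\rceil$ bits. Let $f(x)$ be the code of the response to $x$, and zero if $x$ is not a stimulus. We make the state of each hidden layer determine $f(x)$. Call a neuron *intact*, *weak* or *lost* if it misses no, one, or at least two incoming connections. Unused neurons output zero.

In the first hidden layer, one spare outputs the parity of $x$. Each lost neuron is replaced by a spare. The $a$ weak neurons of this layer are paired up, and an unpaired one is replaced by a spare. This gives $n_1\ge D$ units: intact neurons, replacements, pairs, and one more spare per pair. Assign the bits of $f$ to different units.

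Only the pairs need explanation. What a weak neuron sees leaves two candidates for $x$, one of each parity. The first neuron of a pair outputs the assigned bit for its even candidate, and the second does so for its odd candidate. The parity spare tells which answer is the right one.

If a later layer, possibly the output layer, contains a weak neuron, let a spare in the preceding layer output the sum modulo 2 of all other neurons of its own layer. It can do so because it sees all their inputs. The weak neuron can now recover the bit it misses. Thus all intact and weak neurons beyond the first hidden layer can determine $f(x)$.

Each later hidden layer outputs $f(x)$, with spares replacing its lost neurons. Each lost output neuron copies its target from a spare of the last hidden layer, which computes that target.

Let $e$ be the total number of lost neurons. Let $\gamma=1$ if there is a weak neuron beyond the first hidden layer, and $\gamma=0$ otherwise. Then $a+2e+\gamma\le c$, and the number of spares used in any layer is at most

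$$\lceil a/2\rceil+e+1+\gamma\le\lceil(c-\gamma)/2\rceil+1+\gamma .$$

Both claims follow. □

### B. Two tools

To show that the factor $1/2$ cannot be improved, we need two published results.

**Expanders** [9, Theorem 1.3]. For every $\delta>0$ there is a $\Delta$ such that, on any sufficiently large vertex set, one can construct in polynomial time a $\Delta$-regular graph whose nontrivial eigenvalues have absolute value at most $\delta\Delta$. For a uniformly random directed edge $(\psi,\psi')$ and functions $F,H$ with values in $[-1,1]$, this gives

$$|\mathbb E\,F(\psi')H(\psi)-\mathbb EF\cdot\mathbb EH|\le\delta.\tag{2}$$

**Chan's theorem** [7]. Let $n\ge3$, and let $C$ be a proper subgroup of $\mathbb F_2^n$ in which any two coordinates of a uniform element are uniform on $\mathbb F_2^2$. Consider lists of constraints

$$(\alpha(v_1)+\theta_1,\dots,\alpha(v_n)+\theta_n)\in C$$

on an assignment $\alpha$. Here the $\theta_i$ are bits, and $v_i$ comes from the $i$th of $n$ disjoint *parts* of variables (the players of [7]). For every $\eta>0$, SAT reduces in polynomial time to such lists, with the following guarantees. In the satisfiable case, some assignment satisfies at least a $1-\eta$ fraction of the constraints. In the unsatisfiable case, none satisfies more than a $|C|/2^n+\eta$ fraction.

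For a nonempty finite set $j$, a *$j$-system* is a list of this form whose parts are indexed by the nonempty sets $w\subseteq j$, and whose subgroup is the Hadamard code

$$\Big\{\big(\textstyle\sum_{e\in w}z_e\big)_w:\ z\in\mathbb F_2^{\,j}\Big\}.$$

**Proposition IV.1** *For fixed $j$ and $\varepsilon>0$, a formula $\varphi$ can be turned in polynomial time into a $j$-system with the following properties. If $\varphi$ is satisfiable, some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints. Otherwise, for a uniformly random constraint and all functions $f_w$ with values in $[-1,1]$,*

$$\Big|\mathbb E\prod_w(-1)^{\theta_w}f_w(v_w)\Big|\le\varepsilon .$$

*Proof.* If $|j|=1$, take one variable and two constraints, with $\theta=0$ and $\theta=1$. Both always hold, and the expectation is zero.

Otherwise apply Chan's theorem with $n=2^{|j|}-1$ and $\eta=2^{-n}\varepsilon$. Let $\varphi$ be unsatisfiable. By multilinearity we may assume $f_w(v)=(-1)^{\alpha(v)}$. Adding a constant to $\alpha$ on each part gives another assignment. So the vector $(\alpha(v_w)+\theta_w)_w$ falls into each coset of the code $C$ with probability at most $|C|/2^n+\eta$. All codewords have even weight, so the product is $+1$ on half of the cosets and $-1$ on the others. Each sign therefore has probability at most $1/2+2^{n-1}\eta$. □

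### C. Adding up constraints

Fix $c$ and put $k=\lfloor\log_2c\rfloor+1$. Identify each $i\in[c]=\{1,\dots,c\}$ with the set of positions of the ones in its binary expansion. Every nonempty subset of a member of $[c]$ is again a member. From now on let

$$C=\Big\{\big(\textstyle\sum_{e\in i}z_e\big)_{i\in[c]}:\ z\in\mathbb F_2^k\Big\}.$$

For each $j\in[c]$, take the $j$-system that Proposition IV.1 produces from $\varphi$, using disjoint variables for different $j$. Let $\Psi$ be the set of tuples $\psi$ consisting of one constraint $(v_{j,w},\theta_{j,w})_w$ from each system. For $i\in[c]$ define

$$Q_i(\psi)=(v_{j,\,i\cap j})_{j:\,i\cap j\ne\emptyset},\qquad \beta_i(\psi)=\sum_{j:\,i\cap j\neq\emptyset}\theta_{j,\,i\cap j}\pmod 2 .$$

Write $\alpha(Q_i)$ for the sum modulo 2 of the values of the variables in $Q_i$. For $S\subseteq[c]$ put $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$.

**Proposition IV.2** *(a) If $\alpha$ satisfies all constraints of $\psi$, then $(\alpha(Q_i(\psi)))_i\in C+\beta(\psi)$.*

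*(b) If $\varphi$ is unsatisfiable, then for uniform $\psi$, every nonempty $S\subseteq[c]$ and all functions $h_i$ with values in $[-1,1]$,*

$$\Big|\mathbb E\,\chi_S(\beta(\psi))\prod_{i=1}^c h_i(Q_i(\psi))\Big|\le\varepsilon .$$

*Proof.* (a) For each $j$ there is a vector $z^j\in\mathbb F_2^k$, supported on $j$, with $\alpha(v_{j,w})+\theta_{j,w}=\sum_{e\in w}z^j_e$ for all $w$. Hence $\alpha(Q_i)+\beta_i=\sum_{e\in i}z_e$, where $z=\sum_jz^j$.

(b) Let $N(w)$ be the number of $i\in S$ that contain $w$. It equals 1 when $w$ is an inclusion-maximal member of $S$. So we can choose an inclusion-minimal $j\in[c]$ with $N(j)$ odd. For every nonempty $w\subseteq j$, inclusion–exclusion gives

$$|\{i\in S:i\cap j=w\}|\equiv\sum_{w\subseteq w'\subseteq j}N(w')\equiv1\pmod2 .$$

Fix all constraints except the $j$th. Then $\chi_S(\beta)=\pm\prod_w(-1)^{\theta_{j,w}}$ with a fixed sign. Each $h_i(Q_i)$ is either constant or a function of $v_{j,\,i\cap j}$ alone. Now apply Proposition IV.1. □

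### D. The lower bound

**Theorem IV.2** *Fix integers $p\ge2$, $c\ge1$ and $0\le\sigma\le(c-\log_2c)/2-4$, and use the basis* LUF*. Given a binary task $T$ and an architecture $A$ of depth $p$ with $c$ missing connections, it is NP-hard to distinguish between the following cases:*

1. *$T$ is performable by $A$;*
2. *$T$ is not performable even by $A^{+\sigma}$.*

*The missing connections can be taken to join the $i$th input to the $i$th neuron of the first hidden layer, for $i\in[c]$.*

*Proof.* Put $q=2^c$, $m=q/2$ and $\delta=1/(8q^22^{q(c+1)})$. Let $\Delta$ be the expander degree for $\delta$, and only then choose

$$\varepsilon=\min\{\delta,\ 1/(qc\Delta)\}.$$

Given $\varphi$, form $\Psi$ as above and build the expander on it. If $\Psi$ is too small, first repeat all constraints equally often.

*The task.* The cube $\{0,1\}^c$ has $m$ points of even parity and $m$ of odd parity. We label them by a random experiment.

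Each odd point independently draws a *record* $(\psi,\psi',\xi)$. Here $(\psi,\psi')$ is a uniform directed edge of the expander, and $\xi\in\mathbb F_2^c$ is uniform and independent of it. Then:

- The *label* of the odd point is $(\psi',\tau)$, where $\tau=\beta(\psi)+\xi$.
- Its cube edge in direction $i$ gets the *tag* $(Q_i(\psi),\xi_i)$.
- The *label* of an even point is the sequence of tags on its $c$ edges.

Odd labels are uniform on $\Psi\times\mathbb F_2^c$. All even points have the same label distribution. The probability of every label is a multiple of $(q|\Psi|)^{-c}$.

Create $K_1=(q|\Psi|)^c$ *odd responses* and $K_0=2^{k+1}K_1$ *even responses*. Divide them among the labels of their parity in proportion to the probabilities of the labels. To finish the experiment, each point independently draws a uniform response belonging to its label. The response at any single point is then uniform among all responses of its parity.

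A *chart* is a map $g$ from the cube to the responses that arises with positive probability. The task $T$ consists of the items $((x,g),\,g(x))$, for all charts $g$ and all $x\in\{0,1\}^c$. The experiment makes a constant number of choices from sets of polynomial size, so $T$ can be written down in polynomial time.

*The architecture.* Choose $b$ with $2K_0/q\le2^b<4K_0/q$. Every hidden layer has $c+b$ neurons. For $i\in[c]$, the $i$th neuron of the first hidden layer misses $x_i$.

Configuring these $c$ damaged neurons amounts to putting a bit on each cube edge of each chart. The word at a point is the sequence of bits on its edges.

*The satisfiable case.* Let $\alpha$ satisfy at least a $1-\varepsilon$ fraction of each system. Call $\psi'$ *bad* if one of its neighbours in the expander contains a violated constraint. At most a $\Delta c\varepsilon\le1/q$ fraction of $\Psi$ is bad.

Put the bit $\alpha(Q_i)+\xi_i$ on an edge with tag $(Q_i,\xi_i)$. The chart determines this bit, since the tag is part of the label of the even end.

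Each even response now has a single word. The $c$ bits $\xi_i$ in its label are independent and uniform, so each word belongs to exactly $K_0/q$ even responses. Consider an odd response with label $(\psi',\tau)$, where $\psi'$ is not bad. By Proposition IV.2(a), its list is contained in $C+\tau$. A given word lies in $C+\tau$ for at most $2^k$ values of $\tau$. Every load is therefore at most

$$\frac{K_0}{q}+\frac{2^kK_1}{q}+\frac{K_1}{q}\le\frac{2K_0}q\le2^b .$$

By Proposition III.1, $T$ is performable by $A$.

*The unsatisfiable case.* Suppose that $A^{+\sigma}$ performs $T$. Proposition III.1 gives lists with all loads at most $\Lambda=2^{b+\sigma}$. By the choice of $b$ and the bound on $\sigma$,

$$\frac{q\Lambda^2}{K_0K_1}<2^{2\sigma+k+5-c}\le\frac14.\tag{3}$$

Call a map from the cube to the responses *feasible* if the edges can be given bits so that the word at every point lies in the list of its response. Every chart is feasible, so our experiment yields a feasible map with probability 1.

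Modify the experiment by replacing the responses at all odd points with fresh, independent, uniform odd responses. We show that the probability of feasibility is then both at most $3/4$ and at least $7/8$.

For the upper bound, note that the sizes of all lists sum to at most $q\Lambda$. By Markov's inequality, with probability at least $1/2$ the average list size at the even points is at most $2q\Lambda/K_0$. Fix even responses with this property. The words at the even points determine all edge bits. By the inequality of arithmetic and geometric means, at most $(2q\Lambda/K_0)^m$ choices of edge bits fit the even lists. Each choice fits all the fresh odd lists with probability at most $(\Lambda/K_1)^m$. Since $\sigma\ge0$ forces $m\ge2$, inequality (3) bounds the probability of feasibility by

$$\frac12+\Big(\frac{2q\Lambda^2}{K_0K_1}\Big)^m\le\frac34 .$$

For the lower bound, replace the odd responses one at a time, and consider the step at the odd point $y$. Condition on all other records, and on the current responses at all points other than $y$ and its $c$ neighbours. These data are independent of the record $(\psi,\psi',\xi)$ of $y$. Feasibility now depends only on the lists at $y$ and its neighbours, and there are at most $2^{q(c+1)}$ such tuples of lists.

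Before the replacement, the probability of a given tuple has the form

$$\mathbb E\ g_0(\psi',\beta(\psi)+\xi)\prod_{i=1}^cg_i(Q_i(\psi),\xi_i),\tag{4}$$

where all $g_i$ take values in $[0,1]$. Indeed, the $c+1$ responses are independent given the record, and the $i$th neighbour depends on the record through one tag only. After the replacement, the probability is $\mathbb Eg_0\cdot\mathbb E\prod_{i\ge1}g_i$.

Take the Fourier expansion $g_0(\psi',\tau)=\sum_{S\subseteq[c]}F_S(\psi')\chi_S(\tau)$, in which $|F_S|\le1$. Averaging over the independent bits $\xi_i$ turns (4) into $\sum_S\mathbb E\,F_S(\psi')H_S(\psi)$, where

$$H_S(\psi)=\chi_S(\beta(\psi))\prod_ih_{i,S}(Q_i(\psi)),\qquad|h_{i,S}|\le1 .$$

By (2), each term is within $\delta$ of $\mathbb EF_S\cdot\mathbb EH_S$. For $S=\emptyset$, this product is the probability after the replacement. For $S\ne\emptyset$, its absolute value is at most $\varepsilon$ by Proposition IV.2(b). So the probability of the tuple changes by at most $2q\delta$.

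Over all $m$ steps, the probability of feasibility changes by at most $m\cdot2^{q(c+1)}\cdot2q\delta=1/8$. It ends at $7/8$ or more, which is the required contradiction. □

A loader can be stopped at its time bound and its output checked. Hence, unless P = NP, the least number $\sigma(c)$ of spares with which all architectures with $c$ missing connections can be loaded in polynomial time satisfies

$$\frac{c-\log_2c}{2}-4<\sigma(c)\le\Big\lfloor\frac c2\Big\rfloor+2 .$$

### E. Removing the logarithm

The Small Set Expansion Hypothesis (SSEH) of [10] gives a sharper, conditional bound. We use it only through [6, Lemma 4]. This states that, under SSEH, for every $\varepsilon>0$ it is NP-hard to distinguish the following two kinds of hypergraph:

- (i) The vertices can be split into two halves, each containing at least a $1/2-\varepsilon$ fraction of the hyperedges.
- (ii) Every set of at most half the vertices contains at most an $\varepsilon$ fraction of the hyperedges.

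**Theorem IV.3** *Under SSEH, cases 1 and 2 of Theorem IV.2 are NP-hard to distinguish for every $c\ge1$ and $0\le\sigma\le c/2$, with all missing connections starting at the same input.*

*Proof.* Put $q=2^c$. Let the $K$ vertices of $G$ be the $c$-tuples of hyperedges, each taken in the same number of copies. Join two vertices if their hyperedges intersect in every coordinate. With $O(1/\varepsilon)$ copies we can choose $b$ so that

$$K(1/2+\varepsilon)^c\le2^b\le(1+\varepsilon)K(1/2+\varepsilon)^c .$$

Use the task $T_G$ and hidden layers of size $c+b$, where $c$ neurons of the first hidden layer miss the leading bit.

In case (i), for $u\in\{0,1\}^c$, form the block of all tuples whose $i$th hyperedge meets half number $u_i$ for every $i$. These blocks are a $(q,2^b)$-cover, so the task is performable.

In case (ii), a family of hyperedges of density above $\varepsilon$ covers more than half of the vertices. So any two such families contain an intersecting pair. It follows by induction that any two sets of $c$-tuples of density above $c\varepsilon$ contain a coordinatewise intersecting pair: in each set, the first coordinates whose fibres have density above $(c-1)\varepsilon$ themselves have density above $\varepsilon$.

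Suppose that all loads are at most $2^{b+\sigma}$. Call a list *popular* if more than $c\varepsilon K$ responses have it. Any two popular lists intersect, and at least $(1-2^qc\varepsilon)K$ responses have popular lists. Draw two of these responses independently, with lists $L$ and $L'$. Each word lies in $L$ with probability at most

$$\lambda=\frac{2^{b+\sigma}}{(1-2^qc\varepsilon)K}.$$

Since $\sigma\le c/2$, we have $q\lambda^2<1+2^{-q}$ when $\varepsilon$ is small enough in terms of $c$.

If some popular list is a singleton, its word lies in every popular list. Then $\lambda\ge1$, a contradiction. Otherwise

$$q\lambda^2\ge\mathbb E|L\cap L'|\ge1+\Pr[L=L']\ge1+2^{-q},$$

again a contradiction. □

Together with Theorem IV.1, this shows that if SSEH holds and P ≠ NP, an even number $c\ge2$ of missing input connections costs exactly $c/2+1$ spares in the worst case.

## V. Intact inputs: loading in polynomial time

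If the first hidden layer sees the whole stimulus, it can treat all stimuli with the same response alike. What remains is a packing problem with few kinds of objects.

**Theorem V.1** *Let $A$ have $c$ missing connections, none of which is an input connection. With the basis* LUF*, a binary task can be loaded into $A$, or found not to be performable, in time $F(c)$ times a fixed polynomial, for some function $F$.*

*Proof.* Consider assignments of states $h_l(\rho)\in\{0,1\}^{n_l}$ to the different responses $\rho$, for $1\le l\le p$, with $h_p(\rho)=\rho$. Call an assignment *valid* if the following holds for $1\le l<p$ and each neuron $v$ of layer $l+1$: two responses that agree on what $v$ sees also agree at $v$.

A successful configuration gives a valid assignment, by choosing one stimulus per response. Conversely, a valid assignment gives a successful configuration, whose first hidden layer sends every stimulus with response $\rho$ to $h_1(\rho)$.

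The *kind* of a response is its vector of values on all special neurons, so there are at most $4^c$ kinds. Its *bin* in hidden layer $l$ is its vector of values on the $o_l$ ordinary neurons of that layer. Two kinds *clash* at $l$ if either of the following holds:

- They agree on all special neurons of layer $l$. In particular, every kind clashes with itself.
- They differ at a special neuron $v$ of layer $l+1$, but agree on the special neurons that $v$ sees.

We claim that an assignment is valid exactly when, in each hidden layer, no two responses in the same bin have clashing kinds. Every neuron of layer $l+1$ sees the bin. So a clash of the first sort within a bin would make two responses agree in layer $l$, and by validity in all later layers, which is impossible. A clash of the second sort violates validity directly. Conversely, without clashes the states $h_l(\rho)$ are distinct, which gives validity at the ordinary neurons of layer $l+1$. The absence of clashes of the second sort gives it at the special ones.

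Once the kinds are chosen, the bins can therefore be chosen separately in each layer. Let $x_\kappa$ count the responses of kind $\kappa$. For each set $J$ of kinds no two of which clash at $l$, let $y_{l,J}$ count the bins of layer $l$ whose content is $J$. A valid assignment exists exactly when there are nonnegative integers such that:

- for each vector of values on the special output neurons, the $x_\kappa$ over the kinds extending it sum to the number of responses with these values;
- $\sum_{J\ni\kappa}y_{l,J}=x_\kappa$ for all hidden layers $l$ and kinds $\kappa$;
- $\sum_Jy_{l,J}\le2^{o_l}$ for all hidden layers $l$.

For a layer without special neurons these conditions reduce to (1), which we check directly. At most $2c$ layers remain, so the number of unknowns is bounded in terms of $c$. An integer program with $d$ unknowns can be solved in time depending on $d$ times a fixed polynomial in its length [11, 12]. From a solution we distribute the responses among kinds and bins, and read off the configuration. □

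Unless P = NP, $F$ cannot be a polynomial. Given a graph, take one hidden neuron per vertex, seeing all inputs. For each edge take two output neurons that see only its ends. Use three stimuli, on which each output pair must give $00$, $01$ and $10$. A nonconstant hidden neuron singles out one of the three stimuli, and adjacent neurons must single out different ones. So the task is performable exactly when the graph is 3-colourable.

## VI. Conclusion

For binary tasks and the basis LUF, Theorems III.1 and V.1 classify all fixed defects of networks with a hidden layer. The polynomial time result of [3] extends to every defect that leaves the input connections in place and, unless P = NP, to no other. Under the same assumption, each missing connection costs an efficient loader asymptotically half a neuron in the worst case, even though the task is performable without any added neurons. It remains open whether the logarithmic term in Theorem IV.2 can be removed without SSEH.
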